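\documentclass[a4paper]{article}

\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[a4paper]{geometry}
\usepackage[authoryear, round]{natbib}
\usepackage[colorlinks, allcolors = blue]{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\setlist[enumerate,1]{label={(\alph*)}}

\begin{document}

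\title{Bias Checks meet Auto-Calibration: \\
M-Functionals, Noise-Stable PITs, and Crawling Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive distribution supplies a point forecast for every convex
loss of the prediction error.  We ask what can be concluded if all of
these point forecasts are unbiased, that is, unconditionally
calibrated in the sense of Gneiting and Resin.  The property holds
exactly when the probability integral transform (PIT) stays uniform
under the addition of arbitrary independent noise to forecast and
outcome.  We find all forecasts with this property, without
regularity conditions: Up to translation, the predictive distribution
crawls along the real line, and the outcome is drawn from the mass
that is in motion.  Many classes of distributions admit rigid motions
only, and then unconditional checks have conditional consequences.
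For location--scale, two-piece normal and Student $t$ forecasts, the
error has the posited law given the shape of the forecast.  For count
forecasts that assign mass to zero, and for arbitrary forecasts after
one fixed increasing transformation, unbiasedness is equivalent to
auto-calibration.  In general, the realized quantile loss lies
between one half and twice the loss that the forecast predicts for
itself, and both constants are sharp.  Without a restriction on the
class or a change of scale, even conditional checks fall short.  We
construct a smooth forecast that is conditionally calibrated for all
M-functionals and all expectation functionals, yet is not
auto-calibrated.
\end{abstract}

\section{Introduction}  \label{sec:introduction}

A predictive distribution $F$ is auto-calibrated for an outcome $Y$
if it equals the conditional law of $Y$ given $F$
\citep{Tsyplakov2013}.  Since conditioning on an entire distribution
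is hard, forecasts are usually assessed by weaker criteria, most
often the uniformity of the probability integral transform
\citep[PIT;][]{Dawid1984, Diebold1998}.  \citet{GR}, hereafter GR,
organize such criteria by statistical functionals $\T$.  Their
Theorem 2.11 shows that auto-calibration implies conditional
$\T$-calibration, which in turn implies unconditional
$\T$-calibration.  The last notion is a plain check for bias.  By
their Theorem 2.26, it says that the point forecast $\T(F)$ cannot be
improved, under the canonical loss, by adding a constant.

To make the unconditional notion unambiguous, Assumption 2.8 of GR
admits two types of identification function, namely,
$V(x,y) = v(x-y)$, which is of prediction error form, and
$V(x,y) = x - u(y)$.  Unconditional calibration for all functionals
of the second type is merely marginal calibration.  Within the first
type, the quantiles by themselves lead back to the uniformity of the
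PIT, at least for continuous forecasts.  In this paper we ask what
unconditional calibration for \emph{all} functionals of the first
type amounts to.  These are the M-functionals of \citet{Huber1964},
and so we speak of \emph{M-unbiasedness}.  Although no conditioning
is involved, the property turns out to be close to auto-calibration.
Figure \ref{fig:hierarchy} gives an overview.

\begin{figure}[t]
\centering
\begin{tabular}{ccccc}
\multicolumn{5}{l}{(a) In general:} \\[2mm]
AC & $\Rightarrow$ & SC & & \\
$\Downarrow$ & & $\Downarrow$ & & \\
CM & $\Rightarrow$ & MU & $\Rightarrow$ & PC
\end{tabular}
\hspace{15mm}
\begin{tabular}{ccccc}
\multicolumn{5}{l}{(b) Under Theorem \ref{th:AC}(a):} \\[2mm]
AC & $\Leftrightarrow$ & SC & & \\
$\Updownarrow$ & & $\Updownarrow$ & & \\
CM & $\Leftrightarrow$ & MU & $\Rightarrow$ & PC
\end{tabular}
\caption{M-unbiasedness (MU) in relation to auto-calibration (AC),
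shape calibration (SC), conditional calibration for all M-functionals
(CM), and probabilistic calibration (PC).  No arrow in (a) can be
reversed.  Panel (b) applies to count forecasts with mass at zero and
to gamma and lognormal forecasts.  \label{fig:hierarchy}}
\end{figure}

The closest work that we know of is as follows.  \citet{Resin2026}
extend the hierarchies of GR, with attention to counts and classes,
and stress how difficult it is to check auto-calibration beyond
binary outcomes.  \citet{Muehlemann2025} derive conditional
$\T$-calibration from optimality under all consistent losses for a
single functional, whereas we vary the functional and use one loss
for each.  \citet{Derr2025} recover full calibration on finite
outcome sets, under conditions, from the calibration of the entire
distribution given each binary elicitable property.
\citet{Knueppel2022} base tests on unconditional implications of
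auto-calibration, among them the equality of realized and predicted
scores.  We are unaware of earlier results on M-unbiasedness.

Section \ref{sec:MU} characterizes M-unbiased forecasts in three ways
(Theorem \ref{th:main}).  Section \ref{sec:consequences} derives
calibration conditionally on the shape (Theorem \ref{th:SC}),
auto-calibration (Theorem \ref{th:AC}), and sharp bounds on the
realized loss (Theorem \ref{th:loss}).  It then shows that the
reliability diagrams for both types of functional, taken together, do
not certify auto-calibration in general (Theorem \ref{th:limits}).
Section \ref{sec:discussion} concludes, and two technical arguments
are given in Appendix \ref{app}.

\section{Unbiasedness for all M-functionals}  \label{sec:MU}

We identify distributions with their cumulative distribution
functions (CDFs) and equip them with the weak topology.  We write
$\cL$ for a law, $\hat F$ for the characteristic function of $F$,
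$q_\alpha^-(F)$ and $q_\alpha^+(F)$ for the lower and upper quantile,
and $\varphi$ and $\Phi$ for the standard normal density and CDF.
For a bounded function $w$ we put $(F * w)(x) = \int w(x-y) \dd F(y)$,
which is the usual convolution if $w$ is a CDF.

\subsection{Prediction spaces, M-functionals, and shapes}

We work in a prediction space \citep{Gneiting2013} with probability
measure $\Q$.  It carries a random CDF $F$, a real-valued outcome
$Y$, and an independent standard uniform variable $U$.  The forecast
is \emph{probabilistically calibrated} if the PIT
$Z_F = F(Y-) + U (F(Y) - F(Y-))$ is uniform.  We enlarge the space by
variables $X_1, X_2, \ldots$ that, given $(F,Y,U)$, are independent
with distribution $F$.

Let $\cV$ be the class of the bounded, nondecreasing, left-continuous
functions $v$ with $v(-r) < 0 < v(r)$ for some $r > 0$.  The
M-functional induced by $v$ is the interval with end points
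\[
\T_v^-(F) = \sup \{ x : (F*v)(x) < 0 \} \quad \text{and} \quad
\T_v^+(F) = \inf \{ x : (F*v)(x) > 0 \}.
\]
Quantiles and Huber functionals are examples.  We take $v$ to be
bounded so that no moment conditions are needed.  If forecasts and
outcomes live on a fixed bounded interval, the mean and the
expectiles are covered as well.

\begin{definition}
The forecast $F$ is \emph{M-unbiased} if it is unconditionally
$\T_v$-calibrated (GR, Definition 2.9) for every $v \in \cV$, that
is, if
\begin{equation}  \label{eq:MU}
\E \, v(\T_v^+(F) - \varepsilon - Y) \leq 0 \leq
\E \, v(\T_v^-(F) + \varepsilon - Y)
\quad \text{for all } v \in \cV \text{ and } \varepsilon > 0.
\end{equation}
\end{definition}

Condition \eqref{eq:MU} is unaffected if $F$ and $Y$ are translated
by the same random amount.  To remove this freedom, fix a smooth,
nondecreasing function $J$ on $[0,1]$ that vanishes on $[0,\frac14]$
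and satisfies $J(1-p) = 1 - J(p)$.  Define the \emph{center}
\[
m(F) = \int \bigl( \one \{ x > 0 \} - J((F*\Phi)(x)) \bigr) \dd x,
\]
which is the mean of the compactly supported distribution
$J \circ (F * \Phi)$.  The center is finite for every $F$, weakly
continuous, and equivariant under translation, and it is the point of
symmetry if there is one.  We call
\[
S = F( \, \cdot + m(F)) \quad \text{and} \quad R = Y - m(F)
\]
the \emph{shape} and the \emph{residual}.  Two distributions have the
same shape precisely when they are translates of each other.

\begin{definition}
The forecast $F$ is \emph{shape calibrated} if $\cL(R \mid S) = S$
almost surely.
\end{definition}

Any other measurable, equivariant center differs from $m$ by a
function of the shape and yields the same notion.  For instance,
$F = \cN(\mu,\sigma^2)$ is shape calibrated if, and only if,
$(Y-\mu)/\sigma$ is standard normal and independent of $\sigma$.
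Shape calibration says that $S$ is auto-calibrated for $R$.  It
therefore follows from auto-calibration and implies M-unbiasedness.
As \eqref{eq:MU} depends on the law of $(S,R)$ only, shape
calibration is the most that one can hope to deduce from it.

\begin{example}  \label{ex:unfocused}
Let $Y - \mu$ be standard normal, and let $\eta = \pm \eta_0$ have an
independent fair sign.  The unfocused forecast
$\frac12 \cN(\mu,1) + \frac12 \cN(\mu+\eta,1)$ has a fixed shape,
which is the law of $R = Y - \mu - \eta/2$.  It is thus shape
calibrated, although for standard normal $\mu$ it is neither
marginally nor quantile calibrated (GR, Examples 2.2 and 2.10).
\end{example}

\subsection{Crawling forecasts}

We now describe a second source of M-unbiased forecasts.

\begin{definition}
A \emph{crawl} of duration $t_* > 0$ is a measurable family
$(F_t, G_t)_{t \in [0,t_*]}$ of pairs of probability distributions
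such that, as measures,
\begin{equation}  \label{eq:crawl}
\bigl( F_s(y) - F_t(y) \bigr) \dd y = \int_s^t G_r(\mathrm{d}y) \dd r
\quad \text{for} \quad 0 \leq s \leq t \leq t_*.
\end{equation}
A random crawl of fixed duration is \emph{balanced} if the shapes of
$F_0$ and $F_{t_*}$ have the same law.  The associated
\emph{crawling forecast} is $F_\tau$, where $\tau$ is independent and
uniform on $[0,t_*]$, and its outcome is drawn from $G_\tau$.
\end{definition}

Thus, $F_t$ increases in the stochastic order at unit speed, and the
flux $G_t$ records where mass is moving at time $t$.  In a rigid
translation we have $G_t = F_t$.  In general, the flux can be very
different from the forecast.

\begin{example}  \label{ex:crawl}
\mbox{}
\begin{enumerate}
\item Let $F_t = (1-t) \delta_0 + t \delta_1$ for $t \in [0,1]$.
Then $G_t$ is uniform on $[0,1]$, which is the zero bias transform of
$F_t$ in the sense of \citet{Goldstein1997}, up to centering.  The
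crawling forecast is a Bernoulli distribution with a uniform success
probability, and the outcome is an \emph{independent} uniform
variable.
\item Let atoms of fixed weights $w_i$ follow nondecreasing,
piecewise linear paths $x_i(t)$, with time scaled so that
$\sum_i w_i x_i'(t) = 1$.  Then
$G_t = \sum_i w_i x_i'(t) \, \delta_{x_i(t)}$.  In particular, let
three atoms of equal weight move along
\[
(0,2,4) \to (0,2,5) \to (0,3,5) \to (1,3,5).
\]
The crawling forecast is an ensemble with three members, and the
outcome is the member that is moving.  The gaps between the members
reveal which one this is, so the outcome is almost surely a
\emph{function} of the forecast.
\end{enumerate}
Both crawls are balanced, and neither forecast is shape calibrated.
\end{example}

\subsection{A characterization}

Let $\cK_n$ be the class of the $C^1$ functions
$K \colon \real^n \to \real$ that have a bounded gradient and do not
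change when a constant is added to all arguments.  Let $X^{(j)}$ be
the vector $(X_1, \ldots, X_n)$ with $X_j$ replaced by $Y$, and put
\[
\Lambda(K) = \sum_{j=1}^n \E \, \partial_j K(X^{(j)}).
\]
By the exchangeability of the $X_j$, a permutation of the arguments
of $K$ does not change $\Lambda(K)$.  If $K$ is symmetric, then
$\Lambda(K) = n \, \E \, \partial_1 K(Y, X_2, \ldots, X_n)$.

\begin{theorem}  \label{th:main}
For any forecast $F$ and outcome $Y$ the following are equivalent.
\begin{enumerate}
\item The forecast $F$ is M-unbiased.
\item For every random variable $\xi$ that is independent of
$(F,Y,U)$, with CDF $N$, the forecast $F * N$ is probabilistically
calibrated for $Y + \xi$.
\item It holds that $\Lambda(K) = 0$ for all $n \geq 2$ and
$K \in \cK_n$.
\item The pair $(S,R)$ is distributed as the shape and the residual
of the crawling forecast of a balanced random crawl.
\end{enumerate}
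\end{theorem}

The operation in (b) is familiar from meteorology, where noise is
added to ensemble members to account for observation error
\citep{Anderson1996, Hamill2001}.  Its link to (a) rests on the known
fact that quantiles of a convolution are M-functionals
\citep[e.g.,][]{Fernandes2021}.  The substance of the theorem lies in
(c) and (d).  We prepare the proof with three results, of which the
first and the third are proved in Appendix \ref{app}.

\begin{lemma}  \label{le:products}
Condition (c) holds if, for all $n \geq 2$ and
$w \in C_c^\infty(\real)$,
\begin{equation}  \label{eq:W}
\E \int w'(x-Y) \, (F*w)(x)^{n-1} \dd x = 0.
\end{equation}
\end{lemma}

\begin{lemma}  \label{le:ranks}
Let $x_1 \leq \cdots \leq x_n$ be the ordered values of
$Y, X_2, \ldots, X_n$, and let $\rho$ be the rank of $Y$, with ties
resolved at random.  Under condition (c),
\[
\E \, (\partial_\rho K)(x_1, \ldots, x_n) = 0
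\quad \text{for all} \quad K \in \cK_n.
\]
\end{lemma}

\begin{proof}
The composition of $K$ with the sorting map is symmetric, Lipschitz
and translation invariant.  Its convolution with an isotropic normal
density of scale $\varepsilon$ lies in $\cK_n$, and the gradient of
the convolution is the convolution of the almost everywhere gradient.
Hence (c) yields the claim for the vector
$X^{(1)} + \varepsilon (\xi_1, \ldots, \xi_n)$, where the $\xi_j$ are
independent and standard normal.  As $\varepsilon \to 0$ the ordered
values converge, and the rank of the first entry eventually equals
the rank of $Y$ with ties resolved by the $\xi_j$.  Dominated
convergence finishes the proof.
\end{proof}

In what follows, $\Gamma_s = \cL(R \mid S = s)$ is a regular
conditional law.

\begin{proposition}  \label{pr:crawl}
Under condition (c) there are a bounded Borel function $\bar\gamma$
of the shape and a random crawl of duration one, whose shapes $S_t$
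have the following properties.
\begin{enumerate}[label = (\roman*)]
\item For every $t$, the shape $S_t$ has the law of $S$, and $G_t$ is
the translate of $\Gamma_{S_t}$ by $m(F_t)$.
\item Almost surely, for every rational $\lambda$, the map
$t \mapsto \hat S_t(\lambda)$ is absolutely continuous with
\begin{equation}  \label{eq:ODE}
\frac{\mathrm{d}}{\mathrm{d}t} \hat S_t(\lambda)
= \ii \lambda \bigl( \hat\Gamma_{S_t}(\lambda)
  - \bar\gamma(S_t) \, \hat S_t(\lambda) \bigr)
\quad \text{for almost all } t.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
(b) $\Rightarrow$ (a).  Up to a positive factor, any $v \in \cV$ has
the form $v(r) = N(r-) - \alpha$ for a CDF $N$ and
$\alpha \in (0,1)$.  Then $\T_v^\pm(F) = q_\alpha^\pm(F*N)$, which we
abbreviate as $q^\pm$, and \eqref{eq:MU} reads
\begin{equation}  \label{eq:cover}
\Q(Y + \xi < q^+ - \varepsilon) \leq \alpha \leq
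\Q(Y + \xi < q^- + \varepsilon).
\end{equation}
The PIT of $F * N$ is at most $\alpha$ if $Y + \xi < q^+$, and at
least $\alpha$ if $Y + \xi > q^-$.  Its uniformity thus implies
\eqref{eq:cover}.

(a) $\Rightarrow$ (c).  Let $N$ have a continuous, positive density.
Then $F*N$ is continuous and strictly increasing, and
\eqref{eq:cover} for all $\alpha$ and $\varepsilon$ shows that
$(F*N)(Y+\xi)$ is uniform.  Its moment of order $n - 1$ is
\[
\E \int N'(x-Y) \, (F*N)(x)^{n-1} \dd x = \frac1n.
\]
For $w \in C_c^\infty(\real)$ this applies to $N = \Phi + \kappa w$
whenever $|\kappa|$ is small.  The left-hand side is a polynomial in
$\kappa$, which must be constant.  The coefficient of $\kappa^n$
yields \eqref{eq:W}, and Lemma \ref{le:products} applies.

(c) $\Rightarrow$ (b).  Let $\xi_1, \ldots, \xi_n$ be independent
copies of $\xi$, independent of all other variables.  Applying (c) to
$K( \, \cdot + (\xi_1, \ldots, \xi_n))$ and integrating, we find that
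(c) also holds for $F*N$ and $Y+\xi$.  So it suffices to show that
(c) makes $Z_F$ uniform.  Lemma \ref{le:ranks} with $K = x_i - x_j$
shows that $\rho$ is uniform on $\{ 1, \ldots, n \}$.  Resolve ties
by independent uniform variables, using $U$ for $Y$.  Given
$(F,Y,U)$, each $X_j$ is then ranked below $Y$ with probability
$Z_F$.  Hence $\E Z_F^{n-1} = \Q(\rho = n) = 1/n$ for all $n$, and
these are the moments of the uniform distribution.

(c) $\Rightarrow$ (d).  This is Proposition \ref{pr:crawl}(i).

(d) $\Rightarrow$ (c).  For a Schwartz function $w$ let
$\Psi(F) = \int (F*w)^n \dd x$, which is a bounded function of the
shape.  Integration by parts in \eqref{eq:crawl} gives
$F_t * w - F_s * w = - \int_s^t G_r * w' \dd r$.  By the chain rule
and Fubini's theorem,
\begin{equation}  \label{eq:Psi}
\Psi(F_t) - \Psi(F_0)
= - n \int_0^t \! \int (G_r * w')(x) \, (F_r * w)(x)^{n-1} \dd x \dd r.
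\end{equation}
At $t = t_*$ the left-hand side has mean zero, as the crawl is
balanced.  This is \eqref{eq:W} for the crawling forecast.  Since
\eqref{eq:W} depends on the law of $(S,R)$ only, Lemma
\ref{le:products} applies.
\end{proof}

\section{From unconditional to conditional calibration}
\label{sec:consequences}

\subsection{Shape calibration}

By Theorem \ref{th:main}, an M-unbiased forecast can fail to be shape
calibrated only if its distributions can deform as they crawl.  The
tails often prevent this.

\begin{definition}
A translation invariant Borel class $\cF$ of distributions is
\emph{tail identified} if there is a translation invariant Borel map
$\theta \colon \cF \to \real^d$ such that
\begin{enumerate}[label = (\roman*)]
\item $\theta(F) \leq \theta(F')$ in the lexicographic order whenever
$F$ is stochastically smaller than $F'$, and
\item each value of $\theta$ is shared by at most countably many
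shapes.
\end{enumerate}
\end{definition}

\begin{example}  \label{ex:tails}
A class with countably many shapes is tail identified with
$\theta = 0$.  The families below, with a free location parameter,
are tail identified as well.  As the stochastic order compares
quantiles, condition (i) follows from the behavior of $q_{1-p}$ as
$p \to 0$, where $L = \log(1/p)$.
\begin{center}
\small
\begin{tabular}{lll}
\hline
Family & Upper quantile $q_{1-p}$ & $\theta$ \\
\hline
Two-piece normal, scales $\sigma_1$ and $\sigma_2$
& $\sim \sigma_2 (2L)^{1/2}$ & $(\sigma_2, -\sigma_1)$ \\
Student $t$, scale $\sigma$, $\nu$ degrees of freedom
& $\sim \sigma c_\nu \, p^{-1/\nu}$ & $(1/\nu, \sigma)$ \\
Lognormal, parameters $\mu$ and $\sigma$
& $\sim \exp(\mu + \sigma \Phi^{-1}(1-p))$ & $(\sigma, \mu)$ \\
Gamma, index $k$, scale $\sigma$
& $= \sigma (L + (k-1) \log L) + O(1)$ & $(\sigma, k)$ \\
\hline
\end{tabular}
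\end{center}
In the first row we also use $q_p \sim - \sigma_1 (2L)^{1/2}$.
\end{example}

\begin{theorem}  \label{th:SC}
An M-unbiased forecast $F$ is shape calibrated if one of the
following holds.
\begin{enumerate}
\item The law of $Y - X_1$ is singular with respect to Lebesgue
measure.
\item The forecast takes values in a tail identified class.
\item The forecast takes values in a location--scale family.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $A \subset \real$ be a compact null set.  Choose
continuous, compactly supported functions with values in $[0,1]$ that
decrease to $\one_A$, and let $h_1, h_2, \ldots$ be their integrals
from $-\infty$.  Then $h_k \to 0$ uniformly.  For bounded
$K \in \cK_n$ we apply Theorem \ref{th:main}(c) to
$h_k(x_1 - x_2) K(x)$ and let $k \to \infty$, to obtain
\[
\E \bigl[ \one_A(Y - X_2) K(X^{(1)}) \bigr]
= \E \bigl[ \one_A(X_1 - Y) K(X^{(2)}) \bigr].
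\]
By singularity and inner regularity we can let $A$ increase so that
both indicators tend to one almost surely.  Hence $X^{(1)}$ and
$X^{(2)}$ have the same law modulo translation.  For either vector,
form the empirical distribution, and translate it and the first entry
so that the center becomes zero.  The two resulting pairs agree in
law.  As $n \to \infty$ both empirical distributions converge weakly
to $F$ almost surely.  Therefore $(S,R)$ has the law of
$(S, X_1 - m(F))$, which is shape calibration.

For (b) and (c) we use the crawl of Proposition \ref{pr:crawl}.  It
suffices to show that, almost surely, $S_t$ takes countably many
values on a set of times of full measure.  Indeed, the derivative of
an absolutely continuous function vanishes almost everywhere on each
level set, so that both sides of \eqref{eq:ODE} then vanish for
almost all $t$.  Since $S_t$ has the law of $S$, it follows that
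$\hat\Gamma_S(\lambda) = \bar\gamma(S) \hat S(\lambda)$ almost
surely, for all rational $\lambda \neq 0$.  Letting $\lambda \to 0$
gives $\bar\gamma(S) = 1$, and so $\Gamma_S = S$.

In case (b), fix $t$.  By \eqref{eq:crawl} we have
$\theta(S_0) \leq \theta(S_t)$ lexicographically almost surely, and
the two vectors have the same law.  The difference
$\arctan \theta_1(S_t) - \arctan \theta_1(S_0)$ is nonnegative with
mean zero, so the first components agree almost surely.  The same
argument then applies to the further components in turn.  By Fubini's
theorem, almost surely $\theta(S_t) = \theta(S_0)$ for almost all
$t$, which leaves countably many shapes.

In case (c), we may assume that the family is nondegenerate.  Take
$n = 2$ and $w = \varphi$ in \eqref{eq:Psi}.  Then
\[
\Psi(F) = \frac{1}{\sqrt{4\pi}} \iint e^{-(y-y')^2/4} \dd F(y) \dd F(y')
\]
is strictly decreasing in the scale parameter, so $\Psi(S)$ and $S$
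generate the same $\sigma$-algebra.  By \eqref{eq:Psi} and
Proposition \ref{pr:crawl}(i), the derivative of $\Psi(S_t)$ is
$\beta(S_t)$ for a bounded Borel function $\beta$.  For every $C^1$
function $g$ we get
\[
0 = \E \bigl[ g(\Psi(S_1)) - g(\Psi(S_0)) \bigr]
  = \E \bigl[ g'(\Psi(S)) \, \beta(S) \bigr].
\]
Hence $\beta(S) = 0$ almost surely, $\Psi(S_t)$ is constant in $t$,
and $S_t = S_0$ for almost all $t$.
\end{proof}

Thus, the bias checks detect forecasts that pass strong conditional
checks.  The examples in Figure 3 and Appendix A.6 of GR are
threshold and quantile calibrated, and the latter is even strongly
threshold calibrated.  Both have finitely many shapes, and the shape
determines the forecast.  As they are not auto-calibrated, each must
be biased for some M-functional.

Smoothness cannot replace the hypotheses of Theorem \ref{th:SC}.
Adding standard normal noise in Example \ref{ex:crawl}(a) gives the
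forecast $(1-\tau) \, \cN(0,1) + \tau \, \cN(1,1)$.  It is M-unbiased
by Theorem \ref{th:main}(b), but independent of the outcome and not
shape calibrated.  Under symmetry a partial conclusion holds without
further restrictions.  It shows that central prediction intervals
have the posited coverage conditionally on the shape, and hence on
their length.

\begin{proposition}
If $F$ is M-unbiased and almost surely symmetric about some point,
then $|R|$ and $|X_1 - m(F)|$ have the same conditional law given $S$.
\end{proposition}

\begin{proof}
The left-hand side of \eqref{eq:ODE} is real.  Hence
$\operatorname{Re} \hat\Gamma_S(\lambda) = \bar\gamma(S) \hat S(\lambda)$
almost surely for rational $\lambda \neq 0$.  Again
$\bar\gamma(S) = 1$, so the symmetrization of $\Gamma_S$ is $S$.
\end{proof}

\subsection{Auto-calibration}

When the shape determines the forecast, we reach the top of the
hierarchy.  A single change of scale brings this about for all
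forecasts at once.  Enumerate the rational numbers as
$r_1, r_2, \ldots$ and define the strictly increasing function
\[
h(y) = \sum_{k=1}^\infty 3^{-k} \, \one \{ r_k < y \}.
\]

\begin{theorem}  \label{th:AC}
\mbox{}
\begin{enumerate}
\item Suppose that $Y$ and $F$ are concentrated on
$\{ 0, 1, 2, \ldots \}$ with $F(0) > 0$ almost surely, or that $F$ is
almost surely a gamma distribution, or almost surely a lognormal
distribution.  Then $F$ is auto-calibrated if, and only if, it is
M-unbiased.
\item An arbitrary forecast $F$ is auto-calibrated for $Y$ if, and
only if, its image under $h$ is M-unbiased for $h(Y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Auto-calibration is unaffected by an injective Borel transformation
of the outcome space, and it implies M-unbiasedness.  We prove the
converse statements.

In (a), Theorem \ref{th:SC} and Example \ref{ex:tails} yield shape
calibration.  The support of $F$ begins at zero, so $F$ is a
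measurable function of $S$, and $\cL(R \mid S) = S$ becomes
$\cL(Y \mid F) = F$.

In (b), let $C$ be the set of the sums $\sum_k e_k 3^{-k}$ with all
$e_k \in \{ 0, 1 \}$.  It is a null set, and the digits $e_k$ are
unique.  For $y < y'$ the difference $h(y') - h(y)$ lies in $C$.  By
Theorem \ref{th:SC}(a) the transformed forecast is therefore shape
calibrated.  The digits of $h(y') - h(y)$ identify the rationals in
$[y,y')$, and hence $y$ and $y'$.  So for $c \neq 0$ the sets
$h(\real)$ and $h(\real) + c$ share at most one point, and distinct
nondegenerate distributions on $h(\real)$ have distinct shapes.  On
the event that its shape is nondegenerate, the transformed forecast
is thus a function of its shape, which is measurable by the
Lusin--Suslin theorem.  On the complementary event it is a point
mass, and shape calibration forces the outcome to equal that point.
Hence the transformed forecast is auto-calibrated.
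\end{proof}

Part (b) uses the identification functions $V(x,y) = v(x - h(y))$,
which combine the two types of GR.  Part (a) covers ordinal outcomes
with finitely many levels, provided the lowest level has positive
forecast probability.  Example \ref{ex:crawl}(a) shows that the
outcome, too, must be a count.

\subsection{Realized and predicted loss}

We return to arbitrary forecasts and ask how misleading an M-unbiased
forecast can be.  Let $\ell_\alpha(r) = \max(\alpha r, (\alpha-1) r)$,
so that $2 \ell_\alpha(y-x)$ is the canonical loss for the
$\alpha$-quantile.  The \emph{realized} and the \emph{predicted} loss
are
\[
L_\alpha = \E \, \ell_\alpha(Y - q_\alpha^-(F)) \quad \text{and} \quad
H_\alpha = \E \, \ell_\alpha(X_1 - q_\alpha^-(F)).
\]
They agree under shape calibration.  Probabilistic calibration does
not constrain their ratio.  To see this, let $F = \cN(0,\sigma^2)$
and $Y = \sigma \xi$, where $\xi$ is standard normal and $\sigma$ is
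a function of $\xi$ that is large only near $\Phi^{-1}(\alpha)$, or
only far from it.

\begin{theorem}  \label{th:loss}
If $F$ is M-unbiased and $\E |Y - X_1| < \infty$, then
\[
\tfrac12 H_\alpha \leq L_\alpha \leq 2 H_\alpha
\quad \text{for all} \quad \alpha \in (0,1).
\]
At every level $\alpha$ both constants are best possible.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{le:ranks} and write
$\E_k W = \E [ W \one \{ \rho = k \} ]$.  As $x_n - x_1$ is
integrable, the lemma extends to translation invariant $C^1$
functions whose gradient grows at most linearly, by the cutoff
\eqref{eq:cutoff} and dominated convergence.  Let
$d_{ij} = \E_i (x_j - x_i)$.  The choice $K = (x_j - x_i)^2$ shows
that
\[
d_{ij} = \E_j (x_j - x_i) = - d_{ji}.
\]
We claim that
\begin{equation}  \label{eq:triple}
\tfrac12 \, d_{ij} \leq d_{il} + d_{lj} \leq 2 \, d_{ij}
\quad \text{for} \quad i < l < j.
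\end{equation}
The upper bound holds because $d_{il} = \E_i(x_l - x_i) \leq d_{ij}$
and $d_{lj} = \E_j (x_j - x_l) \leq d_{ij}$.  For the lower bound,
put $s = x_j - x_i$ and $u = x_i - 2 x_l + x_j$, so that
$|u| \leq s$, and take $K = su + \frac12 u |u|$.  Then
\[
\partial_i K = s + |u| - u \geq s, \quad
\partial_j K = s + |u| + u \geq s, \quad
\partial_l K = -2 (s + |u|) \geq -4s.
\]
Hence $0 \geq \E_i s + \E_j s - 4 \E_l s
= 2 d_{ij} - 4 (d_{il} + d_{lj})$, which proves \eqref{eq:triple}.

Now fix $1 < l < n$ and put $\beta = (l-1)/(n-1)$.  With sums over
all pairs $(i,j)$ such that $i < l < j$, let $D = \sum d_{ij}$ and
\begin{align*}
A & = \sum (d_{il} + d_{lj}) = (n-1) \, \E \, \ell_\beta(Y - x_l), \\
B & = \sum \E (x_j - x_i) = (n-1) \, \E \sum_{k=1}^n \ell_\beta(x_k - x_l).
\end{align*}
Since $\E (x_j - x_i) = \sum_k (d_{ik} + d_{kj})$, we have
\[
B = (n-l) \sum_{i<l} \sum_{k=1}^n d_{ik}
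  + (l-1) \sum_{j>l} \sum_{k=1}^n d_{kj}
  = (n-1) D + A,
\]
because antisymmetry cancels the terms with $k < l$ in the first
double sum and those with $k > l$ in the second.  By
\eqref{eq:triple}, $\frac12 A \leq D \leq 2A$.  Therefore,
\begin{equation}  \label{eq:finite}
\frac{n+1}{2n} \, \E \, \ell_\beta(Y - x_l)
\leq \E \, \frac1n \sum_{k=1}^n \ell_\beta(x_k - x_l)
\leq \frac{2n-1}{n} \, \E \, \ell_\beta(Y - x_l).
\end{equation}
By Fubini's theorem, for almost every $\alpha$ the $\alpha$-quantile
of $F$ is almost surely unique.  For such $\alpha$ let
$l = \lceil \alpha n \rceil$ and $n \to \infty$.  Then
$x_l \to q_\alpha^-(F)$ almost surely.  The difference also tends to
zero in mean, as $|x_l - Y|$ is bounded by a constant multiple of the
uniformly integrable averages $\frac1n \sum_{k=2}^n |X_k - Y|$.  So
\eqref{eq:finite} yields
$\frac12 L_\alpha \leq H_\alpha \leq 2 L_\alpha$.  The other levels
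follow from the left continuity of $q_\alpha^-$ in $\alpha$ and
dominated convergence.

As for sharpness, Example \ref{ex:crawl}(a) has
$L_\alpha = \alpha(1-\alpha)$ and
$H_\alpha = \frac12 \alpha (1-\alpha)$.  For the lower bound, let
atoms of weights $w_1 = \alpha(1-\varepsilon)$, $w_2 = \varepsilon$
and $w_3 = (1-\alpha)(1-\varepsilon)$ crawl along
\[
(0,0,0) \to (0,1,1) \to (0,1,2) \to (1,1,2) \to (2,2,2).
\]
The four legs have probabilities $\frac12 (w_2 + w_3)$,
$\frac12 w_3$, $\frac12 w_1$ and $\frac12 (w_1 + w_2)$, and the
$\alpha$-quantile is the middle atom.  Let
$c = \alpha (1-\alpha)(1-\varepsilon)$.  Loss is realized on the
second and third leg only, and $L_\alpha = c/2$.  The predicted loss
is $c$ times the mean distance between the outer atoms, so
$H_\alpha = c \, (1 - \varepsilon/2)$.  The ratio
$L_\alpha / H_\alpha = 1/(2 - \varepsilon)$ tends to $\frac12$ as
$\varepsilon \to 0$.
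\end{proof}

Integration over $\alpha$ gives the same bounds for the continuous
ranked probability score, and Example \ref{ex:crawl}(a) again attains
the upper one.

\subsection{Limits of reliability diagrams}

One might expect the remaining gap to close once the bias checks are
replaced by reliability diagrams.  Recall that $F$ is conditionally
$\T$-calibrated if $\T(\cL(Y \mid \T(F))) = \T(F)$ almost surely.
The next result shows that the two types of functional in Assumption
2.8 of GR do not suffice even then.

\begin{theorem}  \label{th:limits}
There is a forecast with smooth, positive densities that is not shape
calibrated, and hence not auto-calibrated, but is conditionally
calibrated for every functional with an identification function
\begin{enumerate}[label = (\roman*)]
\item $V(x,y) = v(x-y)$, where $v$ is as in the definition of $\cV$
but may be unbounded, or
\item $V(x,y) = x - u(y)$,
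\end{enumerate}
provided that $V(x, \cdot)$ is integrable under $\Phi$ for every $x$.
\end{theorem}

\begin{proof}
Fix a nonzero $\eta \in C_c^\infty(\real)$ with integral zero.  Let
$\theta = (\theta_0, \ldots, \theta_3)$ be uniform on an open cube
about the origin, and let $\psi \neq 0$ be smooth with compact
support in the cube.  With $\partial_j = \partial / \partial \theta_j$
put
\[
c_0 = (\partial_1 \partial_3 - \partial_2^2) \psi, \quad
c_1 = (\partial_1 \partial_2 - \partial_0 \partial_3) \psi, \quad
c_2 = (\partial_0 \partial_2 - \partial_1^2) \psi.
\]
Given $\theta$, let the forecast and the outcome have the densities
\[
f_\theta = \varphi + \sum_{j=0}^3 \theta_j \, \eta^{(j)}
\quad \text{and} \quad
g_\theta = f_\theta + \sum_{j=0}^2 c_j(\theta) \, \eta^{(j)},
\]
respectively.  Both are positive if the cube and then $\psi$ are
taken small enough.  A nonzero differential operator with constant
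coefficients annihilates no nonzero function of compact support, as
the Fourier transform shows.  Hence the derivatives $\eta^{(j)}$ are
linearly independent and $c_0 \neq 0$, so that
$g_\theta \neq f_\theta$ with positive probability.  Since
$f_\theta = \varphi$ outside a compact set, the shape determines
$\theta$.  Thus the forecast is not shape calibrated.

Expansion shows that $\sum_{j=0}^2 \partial_j c_j = 0$ and
$\sum_{j=0}^2 \partial_{j+1} c_j = 0$.  For every Lipschitz function
$P$ on the cube, integration by parts therefore gives
\begin{equation}  \label{eq:div}
\E \sum_{j=0}^2 c_j(\theta) \, \partial_j P(\theta) = 0
\quad \text{and} \quad
\E \sum_{j=0}^2 c_j(\theta) \, \partial_{j+1} P(\theta) = 0.
\end{equation}
Under any continuous, positive density that equals $\varphi$ outside
a compact set, the expectation of $V(x, \cdot)$ is continuous and
strictly increasing in $x$ and changes sign.  This applies to
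$f_\theta$ and to mixtures of the $g_\theta$.  So $T = \T(F)$ is
single-valued, and it suffices to show that
$\E [ \chi(T) V(T,Y) ] = 0$ for all $\chi \in C_c^\infty(\real)$.

In case (ii), $T$ is affine in $\theta$, and
$\E [ V(T,Y) \mid \theta ] = - \sum_j c_j \, \partial_j T$.  The
claim is the first identity in \eqref{eq:div} for
$P = \int_{-\infty}^T \chi(x) \dd x$.

In case (i), let $b(x) = \int v(x-y) \eta(y) \dd y$, which is smooth,
and
\[
M(x,\theta) = \int v(x-y) f_\theta(y) \dd y
= M(x,0) + \sum_{j=0}^3 \theta_j \, b^{(j)}(x).
\]
Then $\E [ V(T,Y) \mid \theta ] = \sum_j c_j \, b^{(j)}(T)$.  The
Lipschitz function $P_x = \min(M(x, \cdot), 0)$ has the weak
derivatives $\partial_j P_x = \one \{ x < T \} \, b^{(j)}(x)$.  For
$j = 0, 1, 2$ it follows that
\[
\chi(T) \, b^{(j)}(T) = \int_{-\infty}^T (\chi \, b^{(j)})'(x) \dd x
= \int \bigl( \chi'(x) \, \partial_j P_x
  + \chi(x) \, \partial_{j+1} P_x \bigr) \dd x.
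\]
We multiply by $c_j$, sum over $j$, and take expectations.  By
Fubini's theorem and \eqref{eq:div} the result is zero.
\end{proof}

In particular, this forecast is threshold, quantile, expectile and
moment calibrated in the sense of Definition 2.13 of GR.  Case (ii)
rests on a fact known in vector tomography, namely, that the flux of
a divergence-free field through hyperplanes does not reveal the field
\citep{Braun1991}.  Case (i) needs two divergence conditions at once,
and the operators that define $c_0$, $c_1$ and $c_2$ arise as the
cross product of $(\partial_0, \partial_1, \partial_2)$ and
$(\partial_1, \partial_2, \partial_3)$.

\section{Discussion}  \label{sec:discussion}

We have described all forecasts whose M-functionals are unbiased.
Up to translation they are the crawling forecasts of balanced crawls,
and in many common classes the only such crawls are rigid motions.
The strength of a notion of calibration thus depends on the family of
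functionals at least as much as on conditioning.  Conditional
calibration for the identification functions $v(x-y)$ and $x - u(y)$
does not imply auto-calibration, whereas unconditional calibration
for $v(x - h(y))$, with one fixed $h$, does.  For counts, Theorems
\ref{th:main} and \ref{th:AC} show that any failure of
auto-calibration of a forecast with mass at zero appears in an
ordinary PIT histogram, once suitable noise has been added to
forecast and outcome.

These are population results.  We have not quantified how small a
bias can accompany a given amount of miscalibration, and the function
$h$ is not meant for numerical work.  Tests based on our results will
require a choice of noise distributions and a study of power.  Three
structural questions also remain open.  We do not know whether the
Huber functionals alone suffice in parts (b) and (c) of Theorem
\ref{th:SC}.  We have not found a necessary and sufficient condition
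on a class for M-unbiasedness to imply shape calibration.  Finally,
crawls rely on the order of the real line, and their counterpart for
multivariate outcomes is unclear.

\appendix

\section{Supporting arguments for Section \ref{sec:MU}}  \label{app}

\subsection{Product kernels (Lemma \ref{le:products})}

Let $e = (1, \ldots, 1)$.  For $k \in C_c^1(\real^n)$ the function
$\bar k(x) = \int k(te - x) \dd t$ lies in $\cK_n$.  If
$k = w \otimes \cdots \otimes w$, then $\bar k$ is symmetric, and
$\Lambda(\bar k)$ is $-n$ times the left-hand side of \eqref{eq:W}.
For $k = w_1 \otimes \cdots \otimes w_n$ with factors in
$C_c^\infty(\real)$, the value $\Lambda(\bar k)$ is a symmetric
multilinear form in the factors.  It vanishes on the diagonal, and
hence everywhere by polarization.

Every $k \in C_c^1(\real^n)$ is a $C^1$ limit of linear combinations
of such products with supports in a fixed cube.  To see this,
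approximate $k$ by polynomials on the cube and multiply by a product
cutoff that equals one on the support of $k$.  The times $t$ at which
$te - x$ lies in the cube form an interval of bounded length, so the
gradients of the associated functions in $\cK_n$ converge uniformly.
Thus $\Lambda(\bar k) = 0$.

Finally, let $K \in \cK_n$, let $\chi \in C_c^\infty(\real^n)$ equal
one near the origin, and put
\begin{equation}  \label{eq:cutoff}
K_r(x) = K(x) \, \chi \bigl( (x - x_1 e)/r \bigr), \quad r \geq 1.
\end{equation}
Then $K_r = \bar k$ for $k(x) = K_r(-x) \, \omega(x_1)$, where
$\omega \in C_c^\infty(\real)$ has integral one.  Hence
$\Lambda(K_r) = 0$.  Since $|K(x)| \leq C (1 + |x - x_1 e|)$, the
gradients of the $K_r$ are uniformly bounded.  They converge
pointwise to the gradient of $K$ as $r \to \infty$, and so
$\Lambda(K) = 0$.  \qed

\subsection{Construction of the crawl (Proposition \ref{pr:crawl})}

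We show that condition (c) makes a vector field on the space of
shapes divergence-free, and then decompose the field into paths.  The
idea of such a decomposition goes back to \citet{Smirnov1994}.  We
use the following stationary case of the superposition principle.

\begin{theorem}[{\citealp[Theorem 7.1]{Ambrosio2014}}]  \label{th:AT}
Let $\nu$ be a Borel probability measure on $\real^\infty$, and let
$b_1, b_2, \ldots$ be bounded Borel functions on $\real^\infty$.
Suppose that $\int \sum_{k \leq d} b_k \, \partial_k \psi \dd \nu = 0$
for every $d$ and every bounded $C^1$ function $\psi$ of the first
$d$ coordinates with bounded gradient.  Then there is a process
$(z_t)_{t \in [0,1]}$ in $\real^\infty$ such that $z_t$ has law $\nu$
for every $t$ and, almost surely, its $k$th coordinate is absolutely
continuous with derivative $b_k(z_t)$ almost everywhere, for every
$k$.
\end{theorem}

\begin{proof}[Proof of Proposition \ref{pr:crawl}]
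Let $\cS$ be the Polish space of the distributions with center zero.
Let $u_1, u_2, \ldots$ enumerate the functions $\cos(\lambda y)$ and
$\sin(\lambda y)$ for rational $\lambda$.  The map
$\iota(s) = (\int u_k \dd s)_{k \geq 1}$ from $\cS$ to $\real^\infty$
is continuous and injective.  By the Lusin--Suslin theorem it is a
Borel isomorphism onto a Borel set.

The function
\[
\gamma(F,y) = \int J'((F*\Phi)(x)) \, \varphi(x-y) \dd x
\]
is bounded, jointly continuous, and invariant under a common
translation of $F$ and $y$.  If $E_x$ is the empirical distribution
of $x \in \real^n$, differentiation under the integral gives
$n \, \partial_1 m(E_x) = \gamma(E_x, x_1)$.  Let $s_x$ be the shape
of $E_x$.  For $\psi$ as in Theorem \ref{th:AT}, the function
$K(x) = \psi(\iota(s_x))$ is a symmetric member of $\cK_n$, and
\[
n \, \partial_1 K(x) = \sum_{k \leq d} \partial_k \psi(\iota(s_x))
\Bigl( u_k'(x_1 - m(E_x)) - \gamma(E_x,x_1) \int u_k' \dd s_x \Bigr).
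\]
This expression is bounded uniformly in $n$, and by condition (c) it
has mean zero at $x = X^{(1)}$.  As $n \to \infty$, the empirical
distribution of $X^{(1)}$ converges weakly to $F$ almost surely.
Passing to the limit and conditioning on $S$, we obtain
\[
\E \sum_{k \leq d} \partial_k \psi(\iota(S)) \, b_k(\iota(S)) = 0,
\]
where
\[
b_k(\iota(s)) = \int u_k' \dd \Gamma_s - \bar\gamma(s) \int u_k' \dd s
\quad \text{and} \quad
\bar\gamma(s) = \int \gamma(s,y) \dd \Gamma_s(y).
\]
We put $b_k = 0$ outside $\iota(\cS)$ and apply Theorem \ref{th:AT}
with $\nu = \cL(\iota(S))$.

By Fubini's theorem, the set $I$ of the times $t$ with
$z_t \in \iota(\cS)$ almost surely has full measure and contains $0$
and $1$.  For $t \in I$ let $S_t = \iota^{-1}(z_t)$, and let $F_t$
and $G_t$ be the translates of $S_t$ and $\Gamma_{S_t}$ by
$a_t = \int_0^t \bar\gamma(S_r) \dd r$.  For rational $\lambda$,
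combine the cosine and sine coordinates of $z_t$ into a complex
number $\zeta_t$.  Then $\zeta_t$ is absolutely continuous, equals
$\hat S_t(\lambda)$ on $I$, and has the right-hand side of
\eqref{eq:ODE} as its derivative almost everywhere.  By the product
rule, $e^{\ii \lambda a_t} \zeta_t$ has the derivative
$\ii \lambda \hat G_t(\lambda)$.  Hence
\[
\hat F_t(\lambda) - \hat F_s(\lambda)
= \ii \lambda \int_s^t \hat G_r(\lambda) \dd r
\quad \text{for} \quad s, t \in I, \; s \leq t,
\]
first for rational $\lambda$ and then, by continuity, for all
$\lambda$.  So the two sides of \eqref{eq:crawl} have the same
distributional derivative and differ by a multiple of Lebesgue
measure.  The multiple is zero, because $F_s - F_t$ vanishes at
infinity and the right-hand side is a finite measure.  This proves
\eqref{eq:crawl} for $s, t \in I$.

It remains to show that $I = [0,1]$.  Let $t \in (0,1)$.  For
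$s \in I$ the CDFs $F_s$ are monotone in $s$ and lie between $F_1$
and $F_0$, so they converge weakly as $s \uparrow t$ within $I$.
Their shapes then converge to a member of $\cS$, whose image under
$\iota$ is $z_t$ by continuity.  Thus $t \in I$.  We have obtained a
random crawl, and properties (i) and (ii) hold by construction.
\end{proof}

\end{document}
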